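# A Short Proof of the Approximation Schemes for Planar Correlation Clustering and Two-edge-connected Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Correlation clustering* asks for a partition of the vertices of a graph that violates the least weight of "same cluster" and "different clusters" edges. *Two-edge-connected augmentation* asks for a cheapest set of edges that puts every edge of a given set $R$ on a cycle. Klein, Mathieu, and Zhou proved that both problems have polynomial-time approximation schemes in planar graphs with non-negative edge-weights. We give a shorter, self-contained proof, with no mortar graph, brick decomposition, or spanner. We cut the graph along cycles that are light compared with the part of a known solution that they enclose. In each piece, an averaging argument yields a near-optimal solution of bounded depth, and a small dynamic program finds one at least as good.

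**Keywords and phrases:** correlation clustering; two-edge-connected augmentation; planar graphs; approximation scheme; sparse cycles

## 1 Introduction

### 1.1 Correlation Clustering

An instance of correlation clustering [3] is a graph in which each edge has a non-negative weight and a sign. A partition of the vertices *disagrees* with a $\langle+\rangle$ edge if it separates its ends, and with a $\langle-\rangle$ edge if it does not. We want to minimize the weight of the disagreements. Planar instances arise in image segmentation [20] and are NP-hard [1]. We give a new proof that they admit a polynomial-time approximation scheme (PTAS).

**Theorem 1** (Klein, Mathieu, and Zhou [16]). *Correlation clustering has a deterministic PTAS on planar graphs with non-negative rational edge-weights.*

#### Related work

Demaine, Emanuel, Fiat, and Immorlica [6] obtained a logarithmic factor in general graphs and a constant factor in minor-excluded graphs. Maximizing agreements is a different approximation problem, which has an efficient PTAS in planar graphs [10].

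### 1.2 Two-edge-connected Augmentation

Here we are given an edge-weighted graph $G$ and a set $R$ of edges. We must buy a cheapest edge set $S$ such that the ends of each edge of $R$ are two-edge-connected in $R\cup S$.

**Theorem 2** (Klein, Mathieu, and Zhou [16]). *Two-edge-connected augmentation has a deterministic PTAS on planar graphs with non-negative rational edge-weights.*

For both problems, our algorithm reaches ratio $1+\epsilon$ on a graph of size $n$ in time $n^{O(1/\epsilon^4)}$ times a polynomial in the bit length of the weights.

#### Related work

The only earlier proof of Theorems 1 and 2 that we know is the one in [16]. It first reduces to instances with a connected skeleton. It then builds the brick decomposition of Borradaile, Klein, and Mathieu [5], doubles brick boundaries, and reroutes the solution inside every brick. Its dynamic program tracks two-edge-connectivity across partly unknown Jordan curves. We keep the initial reductions and replace everything after them.

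Jain's algorithm [13] gives factor 2 in all graphs. Garg, Kumar, and Sebő [11] use the planar problem to study multicuts and multiflows. Two recent frameworks address neighboring questions. Neuwohner, Traub, and Zenklusen [18] treat planar connectivity augmentation with a bounded ratio between costs. Le [17] embeds planar metrics into graphs of logarithmic treewidth and derives randomized schemes for Steiner tree, $k$-MST, and related problems. We use none of these results.

## 2 Techniques and Notations

The new step is to make the instance *compact* (Section 5), which takes only minimum-cut computations. Compactness has a one-page consequence (Section 6) that does the job of the whole brick machinery.

Several ingredients come from earlier work:

- Sections 3 and 4 follow [16]. They use the prize-collecting clustering of Bateni, Hajiaghayi, and Marx [4], which builds on Goemans and Williamson [12].
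- Fox, Klein, and Mozes [9] use cycles that are light relative to what they enclose, for planar bisection. They take maximal such cycles, at a logarithmic total cost, on the way to a spanner. We take innermost ones and measure the weight of a known solution inside them.
- Averaging over breadth-first levels is the method of Baker [2] and Klein [14].
- Our dynamic program merges partial solutions as Dreyfus and Wagner [8] do. The idea of letting a known solution restrict the terminal subsets appears in Klein and Marx [15].
- Encoding face colorings by circulations is due to Tutte [19]. Colorings were applied to planar correlation clustering in [20].

Beyond these ideas, the proof relies only on minimum cuts and textbook facts about plane graphs [7].

**Instances.** Loops and parallel edges are allowed, and edge sets are identified with subgraphs. After scaling, the weights $w$ are non-negative integers. We give the edges of $R$ weight zero. (If a second copy of such an edge may be bought, add that copy to $G$ beforehand.) A *solution* for $(G,R)$ is an edge set $S\supseteq R$ in which every edge of $R$ lies on a cycle. These are the sets $R\cup S$ of Section 1.2. The least weight of a solution is $OPT(G,R)$.

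We assume that $G$ is a connected plane graph and that no edge of $R$ is a bridge, since otherwise there is no solution. We also assume that **$G$ has maximum degree at most 3**. To achieve this, replace each vertex of larger degree by a path of zero-weight edges, and attach the incident edges to distinct vertices of the path in their cyclic order. Adding or contracting the new edges converts solutions in either direction at equal weight.

**Faces.** Each edge has two *sides*, which are faces and may coincide. Let $U$ be a set of faces. We write $\overline U$ for its complement, $E[U]$ for the edges with both sides in $U$, and $\partial U$ for the edges with exactly one side in $U$. Every vertex has even degree in $\partial U$, so $\partial U$ is an edge-disjoint union of cycles. Conversely, each cycle is the boundary of the set of faces it encloses. Hence

$$e\text{ lies on a cycle of }X\iff e\in\partial U\subseteq X\text{ for some set }U\text{ of faces.}\tag{1}$$

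The *restriction* of an edge set $X$ to $U$ is
$$X|U=(X\cap E[U])\cup\partial U .$$

**Lemma 3** (Restriction Lemma). *If $X$ is a solution for $(G,R)$, then every edge of $R$ with a side in $U$ lies on a cycle of $X|U$.*

*Proof.* For an edge of $\partial U$, this follows from (1). For $r\in R\cap E[U]$, choose $U'$ with $r\in\partial U'\subseteq X$. Then $r\in\partial(U\cap U')\subseteq(\partial U'\cap E[U])\cup\partial U\subseteq X|U$, and (1) applies. ∎

## 3 Theorem 2 Implies Theorem 1

**Theorem 4** ([16]). *Planar correlation clustering reduces to planar two-edge-connected augmentation with no loss in the approximation ratio.*

*Proof.* We may assume that the signed graph is connected. Subdivide each $\langle-\rangle$ edge $uv$ with a new vertex $x$. Put $ux$ in $R$, and give $xv$ the weight of $uv$. Call the resulting graph $G_1$, and let $G$ be its dual. By (1), a set $S\supseteq R$ is a solution for $(G,R)$ exactly when the ends of each edge of $R$ lie in different components of $G_1-S$.

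Given a clustering, put each new vertex $x$ in the cluster of $v$ if $u$ and $v$ are separated, and in a cluster of its own otherwise. The edges of $G_1$ between clusters form a solution whose weight is that of the disagreements.

Given a solution $S$, cluster the original vertices by the components of $G_1-S$. Every $\langle+\rangle$ edge between clusters is in $S$. If a $\langle-\rangle$ edge $uv$ lies within a cluster, then $x$ is separated from $u$ and hence from $v$, so $xv\in S$. The disagreements therefore weigh at most $w(S)$. ∎

## 4 Reduction to Instance with a Connected Skeleton

A *skeleton* for $(G,R)$ is a non-empty connected solution. Sections 5 to 8 prove the following.

**Theorem 5** (Augmentation Theorem). *Let $G$ be a connected plane graph of maximum degree at most 3, let $T$ be a skeleton for $(G,R)$, and let $0<\eta\le1$. With $n^{O(1/\eta^2)}$ operations one can compute a solution of weight at most $OPT(G,R)+8\eta\,w(T)$.*

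To obtain skeletons we use prize-collecting clustering. We include the proof for completeness.

**Lemma 6** ([4]). *Given a graph with edge-weights $w\ge0$ and vertex potentials $\phi\ge0$, one can compute in polynomial time a spanning forest $F$, not necessarily connected, such that:*

1. *$w(F)\le2\phi(V)$;*
2. *every connected subgraph $L$ has a vertex subset $Q$ with $\phi(Q)\le w(L)$ such that $V(L)\setminus Q$ lies in one component of $F$.*

*Proof.* Start with singleton clusters. Each cluster $Z$ ever formed has a variable $y_Z$, initially zero. We maintain
$$\sum_{Z'\subseteq Z}y_{Z'}\le\phi(Z)\quad\text{for each cluster }Z,\qquad\sum_{Z:\ e\text{ leaves }Z}y_Z\le w(e)\quad\text{for each edge }e.$$
A cluster is *spent* if its inequality is tight. Raise the variables of all current unspent clusters at the same rate. When an edge between two current clusters is tight, add it to $F$ and replace the two clusters by their union. Stop when all current clusters are spent. Finally, *prune*: while exactly one edge of $F$ leaves some spent cluster, current or former, delete that edge.

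*Property 1.* Fix a moment of the growth phase, and contract the clusters current at that moment. The remaining edges of the final $F$ form a forest in which no spent cluster has degree one. So the growing clusters have average degree at most two. Since the edges of $F$ are tight, summing over time gives $w(F)\le2\sum_Zy_Z\le2\phi(V)$.

*Property 2.* A cluster *splits* $L$ if it contains some but not all vertices of $L$. Let $Q$ consist of the vertices of $L$ that lie in a spent cluster splitting $L$.

Take $u,v\in V(L)\setminus Q$. The last cluster containing $u$ is spent, so it also contains $v$. Thus $F$ has a $u$-to-$v$ path before pruning. The first deletion of an edge of this path would be due to a spent cluster containing exactly one of $u,v$. There is no such cluster, so the path survives.

Now let $Z$ be a maximal spent cluster splitting $L$. The clusters within $Z$ that avoid $L$ have total $y$-value at most $\phi(Z\setminus V(L))$. Those that meet $L$ therefore have total $y$-value at least $\phi(Z\cap V(L))$. Each of them splits $L$, so an edge of $L$ leaves it. The maximal clusters $Z$ are disjoint, and the edge inequalities give $\phi(Q)\le w(L)$. ∎

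**Lemma 7.** *Given a solution $Y$ and $0<\epsilon\le1$, one can compute in polynomial time a partition $R_1,\dots,R_m$ of $R$ and skeletons $T_i$ for $(G,R_i)$ such that*
$$\sum_iw(T_i)\le 3w(Y)/\epsilon\qquad\text{and}\qquad\sum_iOPT(G,R_i)\le(1+\epsilon)\,OPT(G,R).$$

*Proof.* Call the components of $Y$ *islands*. Contract each island $I$ to a vertex of potential $w(I)/\epsilon$, give the other vertices potential zero, and compute $F$ by Lemma 6. Let the $T_i$ be the components of $Y\cup F$ that contain an edge of $R$, and let $R_i=R\cap T_i$. Each $T_i$ is a skeleton for $(G,R_i)$, and the first bound holds.

For the second bound, let $O$ be an optimal solution and let $L$ be a component of $O\cup Y$. Apply Property 2 to the contracted image of $L$, whose weight is at most $w(O\cap L)$. The islands in $Q$ weigh at most $\epsilon\,w(O\cap L)$ in total. All other islands of $L$ lie in one component of $Y\cup F$. Assign $O\cap L$ to that component, and assign each island in $Q$ to the component containing it. Do this for every $L$.

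The total weight assigned is at most $(1+\epsilon)w(O)$. Each $r\in R_i$ lies on a cycle assigned to $T_i$: a cycle of $Y$ if its island is in $Q$, and a cycle of $O$ otherwise. ∎

*Proof of Theorem 2.* Let $\epsilon\le1/2$ and write $OPT=OPT(G,R)$. Given a solution $Y$, apply Lemma 7, and then apply Theorem 5 to each $(G,R_i,T_i)$ with $\eta=\epsilon^2/24$. The union of the outputs is a solution $Y'$ with
$$w(Y')\le(1+\epsilon)\,OPT+\epsilon\,w(Y).$$
Start from $Y=E[G]$ and repeat this step $t=O(\log(2+w(G)))$ times, so that $\epsilon^tw(G)\le\epsilon$. The result weighs at most $\frac{1+\epsilon}{1-\epsilon}OPT+\epsilon$. By integrality, this weight is zero if $OPT=0$, and at most $(1+5\epsilon)OPT$ otherwise. Rescaling $\epsilon$ finishes the proof. ∎

## 5 Techniques for Proving the Augmentation Theorem

### 5.1 Sparse Sets and Compact Instances

Fix $G,R,T,\eta$ and an outer face. The *mass* $\mu(\sigma)$ of a face $\sigma$ is the weight of the edges of $T$ on its boundary, and $\mu(U)=\sum_{\sigma\in U}\mu(\sigma)$. So $\mu(U)$ is at least the weight of the edges of $T$ with a side in $U$, and at most twice that weight.

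**Definition 8.** A set $U$ of faces is *sparse* if $w(\partial U)<\eta\,\mu(U)$. A cycle is *sparse* if the set of faces it encloses is sparse. A face is *remote* if it is not the outer face and shares no edge with the outer face. The instance is *compact* if no set of remote faces is sparse.

**Lemma 9.** *In polynomial time one can either certify that the instance is compact, or find a sparse cycle that uses no edge of the outer face.*

*Proof.* Give the dual graph capacities $w$, and merge all non-remote faces into a sink. Add a source with an arc of capacity $\eta\,\mu(\sigma)$ to each remote face $\sigma$. The cut whose source side contains exactly the faces $U$ has capacity $w(\partial U)-\eta\,\mu(U)$ plus a constant. So one minimum cut finds a sparse set $U$ of remote faces if there is one.

No edge of the outer face is in $\partial U$. Split $\partial U$ into edge-disjoint cycles $C_i$, and let $B_i$ be the set of faces enclosed by $C_i$. A dual path from the outer face to a face of $U$ crosses $\partial U$ an odd number of times, so $U\subseteq\bigcup_iB_i$. Then
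$$\sum_iw(C_i)=w(\partial U)<\eta\,\mu(U)\le\sum_i\eta\,\mu(B_i),$$
and some $C_i$ is sparse. ∎

### 5.2 Outline of the Algorithm

In a compact instance, a set of remote faces with a light boundary contains little of $T$. We can then afford to replace the optimal solution by $T$ on that set. Section 6 does this for the faces that lie deep in the union of $T$ and the optimal solution. What remains has bounded depth, which suffices for the dynamic program of Section 7.

If the instance is not compact, we buy an innermost sparse cycle. Its inside is compact, and the part of $T$ there pays for the cycle. We solve the inside, discard it, and continue with the outside (Section 8).

## 6 Structure Theorem

### 6.1 Depth

For an edge set $X$, the *$X$-depth* of a face of $G$ is the least number of edges of $X$ crossed by a dual path from the outer face to that face. The *depth of $X$* is the largest $X$-depth of a face. Removing edges from $X$ cannot increase depths.

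Let $K=\lceil1/\eta^2\rceil$, and let $D$ be the set of faces of $T$-depth greater than $K$. Define
$$T_0=T|\overline D,\qquad T_1=T|D,\qquad R_0=R\cap T_0 .$$
Since $\partial D\subseteq T$, we have $T=T_0\cup T_1$. By Lemma 3, $T_1$ is a solution for $(G,R\cap T_1)$ and $T_0$ is a solution for $(G,R_0)$. The algorithm will buy $T_1$ and then deal only with $R_0$.

**Lemma 10.** *$T_0$ is a skeleton for $(G,R_0)$, and it has depth at most $K+1$.*

*Proof.* $T_0$ is the union of the boundaries of the faces of the plane graph $T$ that have depth at most $K$. Each such boundary is connected, because $T$ is. Each such face, other than the outer one, shares an edge with a face of smaller depth. So $T_0$ is connected.

Take a dual path from the outer face to a given face that crosses as few edges of $T$ as possible. After its first $K+1$ crossings of $T$ it stays in $D$, where it crosses no edge of $T_0$. ∎

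### 6.2 Theorem Statement and Proof

**Theorem 11** (Structure Theorem). *If the instance is compact, then $w(T_1)\le2\eta\,w(T)$, and there is a solution $S$ for $(G,R_0)$ such that:*

1. *$w(S)\le OPT(G,R)+4\eta\,w(T)$;*
2. *$T_0\cup S$ has depth at most $2K+2$.*

*Proof.* Let $O$ be an optimal solution for $(G,R)$ and let $X=T\cup O$. Since $T$ is a solution, $w(X)\le2w(T)$.

*Choosing a level.* For $j=2,\dots,K+1$, let $B_j$ be the set of faces of $X$-depth at least $j$. The $K$ boundaries $\partial B_j$ are disjoint subsets of $X$. So one of these sets, $B$, satisfies
$$w(\partial B)\le w(X)/K\le2\eta^2w(T).$$
A face of depth at least 2 is remote. By compactness $B$ is not sparse, so
$$\mu(B)\le w(\partial B)/\eta\le2\eta\,w(T).$$
As $T\subseteq X$, we have $D\subseteq B$. Hence $w(T_1)\le\mu(D)\le2\eta\,w(T)$.

*The solution.* Use $O$ outside $B$ and $T_0$ inside $B$:
$$S=(O|\overline B)\cup(T_0|B).$$
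Every edge of $R_0$ has a side in $\overline B$ or in $B$, so $S$ is a solution for $(G,R_0)$ by Lemma 3. Its weight is at most $w(O)+w(\partial B)+\mu(B)$, which gives Property 1.

*Depth.* Let $X'=T_0\cup S$, and note that $X'\subseteq X$. Faces outside $B$ have $X$-depth at most $K$, and so $X'$-depth at most $K$.

From a face in $B$, take a dual path to the outer face that crosses at most $K+1$ edges of $T_0$ (Lemma 10). Follow it until it first leaves $B$. All edges crossed before that last step are in $E[B]$, and $X'\cap E[B]\subseteq T_0$. So we reach a face outside $B$ after at most $K+2$ crossings of $X'$. This gives Property 2. ∎

## 7 Dynamic Programming

**Theorem 12** (Dynamic-Programming Theorem). *Let $G$ be a connected plane graph of maximum degree at most 3, let $T$ be a skeleton for $(G,R)$, and let $d\ge1$. Suppose that there is a solution $S$ such that $T\cup S$ has depth at most $d$. Then, without knowing $S$, one can compute a solution of weight at most $w(S)$ with $n^{O(d)}$ operations.*

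### 7.1 Solutions as Circulations

Let $\Gamma=\mathbb Z_2^3$. A *labelling* is a map $f:E[G]\to\Gamma$. Its *support* is the set of edges where it is nonzero, and $w(f)$ is the weight of its support. Its *excess* $b_f(v)$ at a vertex $v$ is the sum of the labels of the edges at $v$, with loops counted twice. A *circulation* is a labelling whose excess is zero everywhere.

**Lemma 13.** *The support of a circulation that is nonzero on all of $R$ is a solution. Every solution contains the support of such a circulation.*

*Proof.* Each coordinate of a circulation is a subgraph with even degrees, so the support is a union of cycles.

Conversely, let $S$ be a solution. Color the faces of the plane graph $S$ with elements of $\Gamma$ so that distinct faces sharing an edge get distinct colors. Six colors suffice, by Euler's formula. Label each edge of $S$ with the sum of the colors on its two sides, and label all other edges zero. Around a vertex each angle contributes its color twice, so this is a circulation. An edge of $R$ lies on a cycle of $S$, so it separates two distinct faces and its label is nonzero. ∎

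### 7.2 Specification of DP Table

Orient the edges of $G$ arbitrarily. For a vertex set $W$, let $R(W)$ be the set of edges of $R$ with tail in $W$. Put $k=6d+6$. A *state* is a pair $(A,b)$ in which:

- $A=R(W)$ for some $W\subseteq V[T]$ that is joined to $V[T]\setminus W$ by at most $k$ edges of $T$;
- $b:V[G]\to\Gamma$ is nonzero on at most $2k$ vertices.

Because $T$ is connected, those edges of $T$ determine $W$ up to complement. So the states number $n^{O(d)}$ and can be listed in that time.

The *signature* of a labelling $f$ is the pair $(R\cap\operatorname{supp}f,\ b_f)$. For each state, the table holds at most one labelling with that signature. To *offer* $f$ means to store it if its signature is a state whose entry is empty or heavier than $f$.

### 7.3 Implementation of DP Table

1. Offer every labelling with at most three nonzero edges.
2. Perform $|V[G]|$ rounds. In each round, offer $f_1+f_2$ for all stored pairs $f_1,f_2$ whose supports have no edge of $R$ in common.
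3. Return the support of the entry of the state $(R,0)$.

In Step 2, if $f_1$ and $f_2$ have signatures $(A_1,b_1)$ and $(A_2,b_2)$, then their sum has signature $(A_1\cup A_2,\ b_1+b_2)$ and weight at most $w(f_1)+w(f_2)$. By Lemma 13, any output is a solution.

*Proof of Theorem 12.* Discard the components of $S$ that do not meet $T$; they contain no edge of $R$. Then $X=T\cup S$ is connected and has depth at most $d$. Let $f$ be a circulation supported in $S$ and nonzero on $R$.

For $W\subseteq V[X]$, let $\delta(W)$ be the set of edges of $X$ with exactly one end in $W$. Let $f_W$ agree with $f$ on the edges with tail in $W$, and be zero elsewhere. Consider a vertex that is not an end of an edge of $\delta(W)$. On the edges at that vertex, $f_W$ either equals $f$ or vanishes, so its excess there is zero. Also $R\cap\operatorname{supp}f_W=R(W\cap V[T])$. Consequently, the signature of $f_W$ is a state whenever $|\delta(W)|\le k$.

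Take a breadth-first tree of the dual of $X$, rooted at the outer face. It has height at most $d$. By tree–cotree duality, the edges of $X$ not used by this tree form a spanning tree $\tau$ of $X$, and each fundamental cut of $\tau$ is a fundamental cycle of the dual tree. Each such cut thus has at most $2d+1$ edges.

Root $\tau$ and order the children of every vertex. Call $W$ *good* if it consists of a vertex together with the full subtrees of its first $i$ children, for some $0\le i\le3$. A good set satisfies $|\delta(W)|\le3+3(2d+1)=k$. It is either a singleton or the disjoint union of two smaller good sets.

We claim that for good $W$, after $|W|-1$ rounds the entry for the signature of $f_W$ has weight at most $w(f_W)$. If $W$ is a singleton, then $f_W$ is offered in Step 1. Otherwise write $W=W_1\sqcup W_2$ with $W_1,W_2$ good. By induction, after $|W|-2$ rounds the table holds labellings with the signatures of $f_{W_1}$ and $f_{W_2}$, and of no larger weights. Their sum has the signature of $f_W$ and weight at most $w(f_{W_1})+w(f_{W_2})=w(f_W)$. The next round offers this sum, or one with the same signature from lighter entries. This proves the claim.

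The set $W=V[X]$ is good, and $f_W=f$ has signature $(R,0)$. So the output weighs at most $w(f)\le w(S)$. ∎

**Corollary 14.** *For a compact instance, one can compute a solution of weight at most $OPT(G,R)+6\eta\,w(T)$ with $n^{O(1/\eta^2)}$ operations.*

*Proof.* Apply Theorem 12 to $(G,R_0)$ with skeleton $T_0$ and $d=2K+2$, and add $T_1$ to the output. Theorem 11 gives the bound. ∎

## 8 Proof of Augmentation Theorem

**Algorithm** Augment$(G,w,R,T)$

1. Choose as outer face a face incident with an edge of $T$.
2. If the instance is compact, return the solution of Corollary 14.
3. Set $H\leftarrow G$. While Lemma 9 finds a sparse cycle $C$ in $H$, replace $H$ by $C$ together with its interior. Throughout this loop, use the weights and face masses of $G$.
4. Let $C$ be the last cycle found and $B$ the set of faces it encloses. Let $w'$ equal $w$, except that $w'=0$ on $C$. Define
$$G_{\rm in}=E[G]\,|\,B,\qquad T_{\rm in}=T|B,\qquad G_{\rm out}=E[G]\,|\,\overline B,\qquad T_{\rm out}=T|\overline B .$$
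5. Compute $S_{\rm in}$ by Corollary 14 on $(G_{\rm in},w',R\cap G_{\rm in},T_{\rm in})$, with the exterior of $C$ as outer face.
6. Compute $S_{\rm out}\leftarrow$ Augment$(G_{\rm out},w',R\cap G_{\rm out},T_{\rm out})$.
7. Return $S_{\rm in}\cup S_{\rm out}$.

Let $\Delta=w(T\cap G_{\rm in})$. Since $C$ is sparse,
$$w(C)<\eta\,\mu(B)\le2\eta\Delta,\tag{2}$$
and in particular $\Delta>0$.

**The two instances are valid.** The graph $T$ has an edge on or inside $C$, because $\Delta>0$. It also has a vertex on or outside $C$, by Step 1. Being connected, it meets $C$. Every vertex of $T$ is therefore joined to $C$ by a path of $T$ that stays on one side of $C$. So $T_{\rm in}$ and $T_{\rm out}$, which both contain $C$, are connected. The same argument applies to $G_{\rm in}$ and $G_{\rm out}$. By Lemma 3, $T_{\rm in}$ and $T_{\rm out}$ are skeletons.

The graph $G_{\rm in}$ is the final $H$ of Step 3. Its remote faces have no edge on $C$, so passing to $w'$ and $T_{\rm in}$ changes neither their masses nor the weights of their boundary edges. Hence the inner instance is compact. Every edge of $R$ belongs to one of the two instances, so the output is a solution.

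**Running time.** Each iteration of Step 3 removes from $H$ all edges of its outer face, so there are at most $n$ iterations. Since $\Delta>0$, the outer instance has fewer edges of positive weight than the original one. So there are at most $n$ recursive calls, each using $n^{O(1/\eta^2)}$ operations.

**Weight.** We use induction on the number of edges of positive weight. Compact instances are covered by Corollary 14. Otherwise, let $O$ be an optimal solution. By Lemma 3, $O|B$ and $O|\overline B$ are solutions of the two instances. They overlap only in $C$, which is free under $w'$. So the two optima satisfy
$$OPT_{\rm in}+OPT_{\rm out}\le OPT(G,R).$$
Moreover, $w'(T_{\rm in})\le\Delta$ and $w'(T_{\rm out})=w(T)-\Delta$. By Corollary 14, the induction hypothesis, and (2),
$$
\begin{aligned}
w(S_{\rm in}\cup S_{\rm out})&\le w'(S_{\rm in})+w'(S_{\rm out})+w(C)\\
&\le\bigl(OPT_{\rm in}+6\eta\Delta\bigr)+\bigl(OPT_{\rm out}+8\eta\,(w(T)-\Delta)\bigr)+2\eta\Delta\\
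&\le OPT(G,R)+8\eta\,w(T).
\end{aligned}
$$
This proves Theorem 5, and with it Theorems 2 and 1. ∎
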